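\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\sprem}{\operatorname{sp}}

\title{\textbf{Anytime Validity of the Selection-Premium Test: A Short Proof by a Quarter-Period Coupling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De la Pe\~na, Lin, Alemayehu and de la Pe\~na showed that the best observed effect in a dose-ranging trial can be monitored continuously, with Type I error control, once a predictable selection charge is subtracted. The one deep step in their proof is sharp concentration for a Gaussian maximum, for which they cite Borell's inequality. We give a self-contained proof of their result with the same hypotheses and constants. The Gaussian step follows by running a forced harmonic oscillator for a quarter of a period. Its initial velocity is Gaussian, its final position has the exponentially tilted law, and the product rule bounds the distance between the two. No isoperimetry, functional inequality, stochastic calculus or Gaussian integration by parts is used. For binary outcomes, one maximization formula replaces the case analyses behind both the test and the lower confidence sequence.
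\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The decision problem}
A trial compares doses $1,\ldots,K$ with a shared control, labelled $0$. We keep the notation of \cite{source}.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$X_{t,k}$, $\mu_k$ & outcome of arm $k$ in block $t$, and its mean\\
$U_{t,k}$, $C_t$ & totals of dose $k$ and of control after $t$ blocks\\
$n_t$ & subjects per arm; $n_t=t$ in both endpoint models\\
$\delta_k$, $\delta_*$ & the effect $\mu_k-\mu_0$, and $\max_k\delta_k$\\
$\widehat\delta_{\max,t}$ & best observed effect, $(\max_kU_{t,k}-C_t)/n_t$\\
$\E_{t-1}$ & expectation given the history $\cF_{t-1}$ before block $t$\\
\bottomrule
\end{tabular}
\end{center}
For a margin $\delta$, the null hypothesis $H_0(\delta)$ says that $\delta_*\le\delta$. Evidence against it is measured by
\begin{equation}\label{eq:G}
G_t(\delta):=\max_kU_{t,k}-C_t-n_t\delta,\qquad G_0(\delta)=0.
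\end{equation}
Because the leading dose can change, this score may drift upward under the null. The test of \cite{source} offsets the drift by a charge $A_t(\delta)$ built from the selection premium of \cite{premium}.

\subsection{Statistical guarantee}
The main result of \cite{source} is that an explicit function $\cE_t(\delta)$ of $G_t(\delta)-A_t(\delta)$ is an e-process: it is nonnegative, and under the null its mean at any stopping time is at most one. In particular,
\begin{equation}\label{eq:type1}
\sup_{P\in H_0(\delta)}\Pr_P\Bigl\{\sup_{t\ge1}\cE_t(\delta)\ge1/\alpha\Bigr\}\le\alpha
\qquad(\alpha>0).
\end{equation}
Their Theorem 3.1 derives this from a drift condition and a sub-Gaussian condition. Their Theorems 4.3 and 5.4 verify the conditions for Gaussian and for binary outcomes. We prove all three, as Theorems~\ref{thm:generic}, \ref{thm:gaussian} and~\ref{thm:binary}, and recover their confidence sequence in Corollary~\ref{cor:cs}.

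Throughout, $W$ has \emph{variance proxy} $v$ if
\[
\psi_W(\lambda):=\log\E e^{\lambda(W-\E W)}\le\lambda^2v/2\qquad\text{for all }\lambda\in\R.
\]
The \emph{tilted law} is the original law reweighted by $e^{\lambda W}/\E e^{\lambda W}$. When $\psi_W$ is finite, $\psi_W'(\lambda)$ is the tilted mean of $W$ minus $\E W$, and $\psi_W''(\lambda)$ is the tilted variance.

\subsection{Current approaches to the Gaussian step}\label{sec:current}
At $t=1$, with a noiseless control, the Gaussian theorem says that the largest coordinate of any Gaussian vector has variance proxy equal to the largest coordinate variance. Every complete proof must therefore establish this concentration inequality. In \cite{source} it is quoted.

Its classical proofs use Gaussian isoperimetry \cite{borell}, stochastic calculus \cite{cis}, or a logarithmic Sobolev, transport or Pr\'ekopa--Leindler inequality (see \cite{ledoux}). The elementary rotation argument of Maurey and Pisier \cite{pisier} inflates the proxy by $\pi^2/4$, so it does not justify the stated test.

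The simplest sharp proof we know of uses the covariance representation
\[
\operatorname{Cov}\{f(Z),g(Z)\}=\int_0^1\E\bigl\langle\nabla f(Z),\nabla g(rZ+\sqrt{1-r^2}\,Z')\bigr\rangle\,dr
\]
for independent standard Gaussian vectors $Z,Z'$; see \cite{bgh} and the recent account in \cite[Theorem 13.9]{bss}. One first proves this formula, by interpolation and integration by parts or by Fourier analysis and approximation, for a class of functions that includes $g=e^{\lambda f}$. One then deduces a bound on $\psi_{f(Z)}'$.

We reach the same bound without that formula. Conservation of energy and volume identifies the laws at the two ends of a single trajectory, and the one-line identity \eqref{eq:quarter} shows that the ends are close. The whole estimate is pathwise.

\subsection{Related work}

\paragraph{Couplings of tilted laws.}
Khudiakova, Maas and Pedrotti \cite[Proposition 1.1]{kmp} proved that a strongly log-concave law and a log-Lipschitz perturbation of it can be coupled at bounded distance. The existence of a coupling with the bound \eqref{eq:close} is a special case. Their construction uses two Langevin diffusions and convergence to equilibrium, whereas ours uses an ordinary differential equation on a finite interval. Integrating a differential inequality for $\psi$ is the familiar last step of Herbst's argument \cite{ledoux} and of \cite{bgh}.

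\paragraph{Hamiltonian Monte Carlo.}
The invariance we use is the basis of Hamiltonian Monte Carlo \cite{duane}, and the same forced oscillator serves in \cite{beskos} to sample perturbations of a Gaussian law. It is well known that the unforced oscillator forgets its initial position after a quarter period \cite[Example 1]{heng}. That motion is also the Maurey--Pisier rotation. We have not seen the forced motion used to prove sharp Gaussian concentration.

\paragraph{Mixture supermartingales.}
Section~\ref{sec:generic} is the method of mixtures of Ville and Robbins \cite{ville,robbins,howard}, which \cite{source} also uses. We shorten the calculation but claim no new idea there.

\section{The quarter-period identity and Gaussian concentration}\label{sec:identity}

We need one textbook fact about differential equations. A smooth vector field on Euclidean space with at most linear growth has a flow defined for all times. If the field has divergence zero, the flow preserves Lebesgue measure, because the logarithmic derivative of its Jacobian determinant is the divergence (Liouville's theorem, \cite[\S16]{arnold}).

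\begin{lemma}[Gaussian concentration]\label{lem:gauss}
If $Z\sim N_d(0,I)$ and $f:\R^d\to\R$ is $\sigma$-Lipschitz, then $f(Z)$ has variance proxy $\sigma^2$.
\end{lemma}

\begin{proof}
We may assume that $f$ is smooth, since mollification keeps the Lipschitz bound and approximates $f$ uniformly. Replacing $f$ by $-f$ if needed, we may also assume $\lambda\ge0$.

Put $H(x,y):=\frac12|x|^2+\frac12|y|^2-\lambda f(x)$. Draw $(x_0,y_0)\in\R^{2d}$ from the density proportional to $e^{-H}$, and let it move by
\[
\dot x_s=y_s,\qquad \dot y_s=-x_s+\lambda\nabla f(x_s).
\]
This vector field is $(\nabla_yH,-\nabla_xH)$. It is orthogonal to $\nabla H$ and has divergence zero, so the flow preserves $H$ and volume, and hence the law of $(x_0,y_0)$. In particular, $y_0$ is standard Gaussian, while $x_{\pi/2}$ has the tilted density, proportional to $e^{\lambda f(x)-|x|^2/2}$.

By the product rule,
\begin{equation}\label{eq:quarter}
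\boxed{\quad\frac{d}{ds}\bigl(x_s\sin s+y_s\cos s\bigr)=\lambda\nabla f(x_s)\cos s.\quad}
\end{equation}
Integrating over $[0,\pi/2]$ and using $|\nabla f|\le\sigma$ gives
\begin{equation}\label{eq:close}
|x_{\pi/2}-y_0|\le\lambda\sigma.
\end{equation}
Therefore $\psi_{f(Z)}'(\lambda)=\E\{f(x_{\pi/2})-f(y_0)\}\le\lambda\sigma^2$. Since $\psi_{f(Z)}(0)=0$, integration in $\lambda$ finishes the proof.
\end{proof}

For $f(x)=\langle b,x\rangle$, the coupling is the usual mean shift $x_{\pi/2}=y_0+\lambda b$, and every inequality is an equality with $\sigma=|b|$.

\section{From selection charge to e-process}\label{sec:generic}

\subsection{The charged score}
Fix $\delta$ and suppress it from the notation. Write $\Delta G_t:=G_t-G_{t-1}$. Given predictable sequences $a_t$ and $v_t\ge0$, set
\[
A_t:=\sum_{i\le t}a_i,\qquad V_t:=\sum_{i\le t}v_i,\qquad R_t:=G_t-A_t .
\]

\begin{theorem}[{Generic e-process; \cite[Theorem 3.1]{source}}]\label{thm:generic}
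Assume that each distribution in $H_0(\delta)$ satisfies, for all $t\ge1$ and $\lambda\ge0$,
\begin{equation}\label{eq:conditions}
\E_{t-1}\Delta G_t\le a_t,\qquad
\E_{t-1}e^{\lambda(\Delta G_t-\E_{t-1}\Delta G_t)}\le e^{\lambda^2v_t/2}.
\end{equation}
Then, under the null, $L_t(\lambda):=\exp(\lambda R_t-\lambda^2V_t/2)$ is a nonnegative supermartingale starting at $1$ for each $\lambda\ge0$. For fixed $\rho>0$, its mixture under the density $\pi_\rho(\lambda):=\sqrt{2\rho/\pi}\,e^{-\rho\lambda^2/2}$ on $[0,\infty)$ equals
\begin{equation}\label{eq:eprocess}
\cE_t=\sqrt{\frac{\rho}{V_t+\rho}}
\left[1+\erf\left\{\frac{R_t}{\sqrt{2(V_t+\rho)}}\right\}\right]
\exp\left\{\frac{R_t^2}{2(V_t+\rho)}\right\}.
\end{equation}
This is an e-process, and \eqref{eq:type1} holds.
\end{theorem}

\begin{proof}
The two conditions, used in turn, give the supermartingale property:
\[
\E_{t-1}\frac{L_t(\lambda)}{L_{t-1}(\lambda)}
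=\E_{t-1}e^{\lambda(\Delta G_t-a_t)-\lambda^2v_t/2}
\le\E_{t-1}e^{\lambda(\Delta G_t-\E_{t-1}\Delta G_t)-\lambda^2v_t/2}\le1.
\]
Let $\varphi$ and $\Phi$ be the density and distribution function of $N(0,1)$. With $w=\sqrt{V_t+\rho}$ and $z=R_t/w$,
\[
\int_0^\infty L_t(\lambda)\pi_\rho(\lambda)\,d\lambda
=2\sqrt\rho\,e^{z^2/2}\int_0^\infty\varphi(z-w\lambda)\,d\lambda
=\frac{\sqrt\rho}{w}\,2\Phi(z)\,e^{z^2/2},
\]
which is \eqref{eq:eprocess}. By Tonelli's theorem, $\cE_t$ is a nonnegative supermartingale starting at $1$. Optional stopping makes it an e-process, and \eqref{eq:type1} is the maximal inequality for such a supermartingale. Explicitly, stopping when it first exceeds $c>0$ gives $\Pr\{\sup_t\cE_t>c\}\le1/c$, and we let $c\uparrow1/\alpha$.
\end{proof}

\subsection{The GO rule}
Let $0<\alpha<1$. The integral form shows that $\cE_t$ is continuous and strictly increasing in $R_t$, is at most $1$ at $R_t=0$, and is unbounded. It therefore equals $1/\alpha$ at exactly one value $R_t=q_\alpha(V_t;\rho)>0$. The event $\cE_t(\delta)\ge1/\alpha$ is thus the GO rule of \cite{source},
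\begin{equation}\label{eq:go}
\boxed{\quad\widehat\delta_{\max,t}\ge\delta+\frac{A_t(\delta)}{n_t}+\frac{q_\alpha(V_t;\rho)}{n_t}.\quad}
\end{equation}

\section{Gaussian outcomes}\label{sec:gaussian}

\subsection{Model and premium}
\begin{assumption}[Gaussian blocks]\label{ass:gaussian}
The blocks are independent. In each, the dose vector has law $N_K(\mu_{1:K},\Sigma_D)$ and is independent of the control outcome, which has law $N(\mu_0,\sigma_0^2)$. Deterministic bounds $\bar\Sigma_D\succeq\Sigma_D$ and $\bar\sigma_0^2\ge\sigma_0^2$ are given.
\end{assumption}

The doses may be correlated, and $\Sigma_D$ may be singular. With $\bar\varepsilon\sim N_K(0,\bar\Sigma_D)$, define
\[
\sprem_G(u):=\E\max_k(u_k+\bar\varepsilon_k)-\max_ku_k,\qquad
\bar v_G:=\max_k(\bar\Sigma_D)_{kk}+\bar\sigma_0^2 .
\]

\subsection{Validity of the Gaussian rule}
\begin{theorem}[{Gaussian test; \cite[Theorem 4.3]{source}}]\label{thm:gaussian}
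Let $\delta\in\R$. Under Assumption~\ref{ass:gaussian} and $H_0(\delta)$, conditionally on $\cF_{t-1}$, the increment $\Delta G_t(\delta)$ has variance proxy $\bar v_G$ and mean at most $\sprem_G(U_{t-1})$. Hence, with $a_t=\sprem_G(U_{t-1})$ and $V_t=t\bar v_G$, formula \eqref{eq:eprocess} defines an e-process, \eqref{eq:type1} holds, and \eqref{eq:go} is an anytime-valid test of level $\alpha$.
\end{theorem}

\begin{proof}
Condition on $\cF_{t-1}$ and put $u=U_{t-1}$. The contrasts $X_{t,k}-X_{t,0}$ are jointly distributed as $\delta_k+\langle b_k,Z\rangle$, where $Z\sim N_K(0,I)$ and the $b_k$ are the rows of the square root of their covariance matrix. Thus $|b_k|^2=(\Sigma_D)_{kk}+\sigma_0^2\le\bar v_G$, and $\Delta G_t$ is distributed as
\[
f(Z):=\max_k\{u_k+\delta_k-\delta+\langle b_k,Z\rangle\}-\max_ku_k .
\]
The function $f$ is $\sqrt{\bar v_G}$-Lipschitz, so Lemma~\ref{lem:gauss} gives the proxy.

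For the mean we use Jensen's inequality, as in \cite{source}. Take independent $\varepsilon\sim N_K(0,\Sigma_D)$ and $\zeta\sim N_K(0,\bar\Sigma_D-\Sigma_D)$. The control noise is centered and common to all contrasts, and $\delta_k-\delta\le0=\E\zeta_k$. Hence
\[
\E_{t-1}\Delta G_t+\max_ku_k
=\E\max_k(u_k+\varepsilon_k+\delta_k-\delta)
\le\E\max_k(u_k+\varepsilon_k+\zeta_k).
\]
Since $\varepsilon+\zeta$ has the law of $\bar\varepsilon$, the mean is at most $\sprem_G(u)$. This verifies \eqref{eq:conditions}.
\end{proof}

\section{Binary outcomes}\label{sec:binary}

\subsection{Model and worst-case formula}
\begin{assumption}[Binary blocks]\label{ass:binary}
All outcomes are independent, and $X_{t,k}\sim\operatorname{Bernoulli}(p_k)$ for $k=0,\ldots,K$.
\end{assumption}

Let $r_t$ count the doses that attain $\max_kU_{t-1,k}$. For $\delta\in[-1,1]$ and $r\ge1$, the charge of \cite{source} is
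\[
\overline{\sprem}^B_r(\delta):=\max_{\theta\in\Theta(\delta)}\{1-(1-\theta)^r-\theta\},\qquad
\Theta(\delta):=[\max(0,\delta),\min(1,1+\delta)].
\]
Both the drift bound and the monotonicity needed in Section~\ref{sec:cs} follow from writing this as a maximum over the whole null region.

\begin{lemma}[The charge as a worst case]\label{lem:binary}
For $\delta\in[-1,1]$ and $r\ge1$,
\begin{equation}\label{eq:worst}
\delta+\overline{\sprem}^B_r(\delta)
=\max\bigl\{1-(1-\theta)^r-p:\ \theta,p\in[0,1],\ \theta-p\le\delta\bigr\}.
\end{equation}
In particular, the left side is nondecreasing in $\delta$.
\end{lemma}

\begin{proof}
Moving $(\theta,p)$ straight toward $(1,0)$ increases the objective, so the maximum is attained on the line $\theta-p=\delta$. On that line $\theta$ ranges over $\Theta(\delta)$, and substituting $p=\theta-\delta$ gives \eqref{eq:worst}. The feasible set grows with $\delta$.
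\end{proof}

\subsection{Validity of the binary rule}
\begin{theorem}[{Binary test; \cite[Theorem 5.4]{source}}]\label{thm:binary}
Let $\delta\in[-1,1]$. Under Assumption~\ref{ass:binary} and $H_0(\delta)$, conditionally on $\cF_{t-1}$, the increment $\Delta G_t(\delta)$ has variance proxy $1/2$ and mean at most $\overline{\sprem}^B_{r_t}(\delta)$. Hence, with $a_t=\overline{\sprem}^B_{r_t}(\delta)$ and $V_t=t/2$, formula \eqref{eq:eprocess} defines an e-process, \eqref{eq:type1} holds, and \eqref{eq:go} is an anytime-valid test of level $\alpha$.
\end{theorem}

\begin{proof}
Condition on $\cF_{t-1}$. The totals are integers, so $\Delta G_t=B_t-X_{t,0}-\delta$, where $B_t$ indicates a response among the $r_t$ leaders. With $\theta=\max_{k\ge1}p_k$, the pair $(\theta,p_0)$ is feasible in \eqref{eq:worst}. Therefore
\[
\E_{t-1}\Delta G_t\le1-(1-\theta)^{r_t}-p_0-\delta\le\overline{\sprem}^B_{r_t}(\delta).
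\]
The proxy comes from Hoeffding's argument \cite{hoeffding}. Under any tilt by $e^{\lambda\Delta G_t}$, the variables $B_t$ and $X_{t,0}$ remain independent and $\{0,1\}$-valued. Thus $\psi=\psi_{\Delta G_t}$ satisfies $\psi''\le\frac14+\frac14$ and $\psi(0)=\psi'(0)=0$, so $\psi(\lambda)\le\lambda^2/4$. This verifies \eqref{eq:conditions}.
\end{proof}

\section{Lower confidence sequence for the best effect}\label{sec:cs}

Let $\mathcal D=\R$ in the Gaussian model and $\mathcal D=[-1,1]$ in the binary model.

\begin{corollary}[{Simultaneous coverage; \cite[Theorem 6.1]{source}}]\label{cor:cs}
In either model, let $\underline\delta_t:=\sup\{\delta\in\mathcal D:\cE_t(\delta)\ge1/\alpha\}$, with $\sup\emptyset:=\inf\mathcal D$. Then
\[
\Pr\{\underline\delta_t\le\delta_*\text{ for all }t\ge1\}\ge1-\alpha.
\]
\end{corollary}

\begin{proof}
Each $\delta+a_i(\delta)$ is nondecreasing in $\delta$: the Gaussian charge does not depend on $\delta$, and Lemma~\ref{lem:binary} covers the binary one. So $R_t(\delta)$ and $\cE_t(\delta)$ are nonincreasing in $\delta$, and $\underline\delta_t>\delta_*$ forces $\cE_t(\delta_*)\ge1/\alpha$. Now use \eqref{eq:type1} at $\delta=\delta_*$.
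\end{proof}

\section{Limitations}

\paragraph{Scope of the simplification.}
The theorems and Lemma~\ref{lem:gauss} are known statements. Our contribution is the proof of that lemma and the formula \eqref{eq:worst}. Theorem~\ref{thm:generic}, taken alone, assumes the concentration bound and already had a short proof, which we have only condensed. We do not revisit the bias identities or the asymptotic results of \cite{source}.

\paragraph{Role of normality.}
The cancellation in \eqref{eq:quarter} needs a linear restoring force, and hence a Gaussian base law. It does not recover the coupling of \cite{kmp} for general strongly log-concave laws.

\section{Conclusion}

The selection-premium test is valid because each increment of the score has mean at most its charge, and tilting by $\lambda\ge0$ raises that mean by at most $\lambda v_t$. For binary outcomes the second fact is the bound $1/4$ on the variance of an indicator. For Gaussian outcomes it follows from the identity \eqref{eq:quarter}, with the sharp constant and for any covariance among the doses.

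\begin{thebibliography}{99}

\bibitem{arnold}
V.~I. Arnold. \emph{Mathematical Methods of Classical Mechanics}, 2nd ed. Springer, 1989.

\bibitem{bss}
A.~S. Bandeira, A.~Singer and T.~Strohmer. \emph{Mathematics of Data Science}. arXiv:2607.11938, 2026.

\bibitem{beskos}
A.~Beskos, F.~J. Pinski, J.~M. Sanz-Serna and A.~M. Stuart. Hybrid Monte Carlo on Hilbert spaces. \emph{Stochastic Process. Appl.} 121:2201--2230, 2011.

\bibitem{bgh}
S.~G. Bobkov, F.~G\"otze and C.~Houdr\'e. On Gaussian and Bernoulli covariance representations. \emph{Bernoulli} 7:439--451, 2001.

\bibitem{borell}
C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30:207--216, 1975.

\bibitem{cis}
B.~S. Cirel'son, I.~A. Ibragimov and V.~N. Sudakov. Norms of Gaussian sample functions. In \emph{Lecture Notes in Math.} 550, pages 20--41. Springer, 1976.

\bibitem{premium}
V.~H. de la Pe\~na, F.~Lin and V.~K. de la Pe\~na. A selection premium decomposition for the expected maximum of random walks. arXiv:2602.19481, 2026.

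\bibitem{source}
V.~K. de la Pe\~na, F.~Lin, D.~Alemayehu and V.~H. de la Pe\~na. Mitigating the winner's curse while controlling multiplicity: e-process methods for anytime-valid inference in dose-ranging trials. arXiv:2607.07699, 2026.

\bibitem{duane}
S.~Duane, A.~D. Kennedy, B.~J. Pendleton and D.~Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B} 195:216--222, 1987.

\bibitem{heng}
J.~Heng and P.~E. Jacob. Unbiased Hamiltonian Monte Carlo with couplings. \emph{Biometrika} 106:287--302, 2019. arXiv:1709.00404.

\bibitem{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem{howard}
S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49:1055--1080, 2021.

\bibitem{kmp}
K.~A. Khudiakova, J.~Maas and F.~Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151, 2024.

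\bibitem{ledoux}
M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{pisier}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Lecture Notes in Math.} 1206, pages 167--241. Springer, 1986.

\bibitem{robbins}
H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41:1397--1409, 1970.

\bibitem{ville}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\end{thebibliography}
\end{document}
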